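# A Tight Factor of Three for Stationary Monotone Index Lookahead in Joint AoI and Diversity Client Scheduling with IID Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ma, Wong, and Schober schedule federated learning clients in two stages. Index tables are first computed from the age of information (AoI) and channel statistics, without regard to diversity. In each round, the indices and the current diversity cost are then minimized together. We determine how far this design can be improved when AoI is uncapped and the channels and representative gradients are independent and identically distributed (IID) across rounds. For a fixed system of identical clients with bounded gradients and no uplink cost, the stationary Lagrangian index has worst-case cost ratio $\Theta(\sqrt{\rho})$, where $\rho$ is the diversity weight. Replacing it by the Whittle index gives at most three times the long-run cost of a clairvoyant scheduler, provided that each round is solved exactly. No diversity-agnostic table that is stationary, monotone in AoI, and shared by identical clients guarantees a smaller constant as the number of clients grows. For the AoI penalty $a^k$ with $k\ge1$, the optimal constant in this class is $(k+2)^k$.**

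***Index Terms*—Age of information (AoI), approximation ratio, diversity, federated learning, Lagrangian index, one-step lookahead, Whittle index.**

## I. Introduction

In federated learning (FL) [2], a server can collect updates from only some of its clients in each round. Diversity-based schedulers look for a subset whose updates represent the whole population [3], [4]. Schedulers based on the age of information (AoI) favor the clients that have waited longest [5], [6].

Ma, Wong, and Schober [1] combined AoI, uplink duration, and diversity in one constrained Markov decision process. The diversity cost does not separate across clients, so their algorithm has two stages. The planning stage omits this cost and computes Lagrangian indices [7]. The deployment stage restores it for the current round through one-step lookahead [9]. Asymptotic optimality is established in [1] only for the problem without diversity. Recent work on Lagrangian indices for AoI [8] also concerns separable costs. Two questions remain:

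- First, how much can the two-stage algorithm lose on the full problem? The classical policy improvement theorem does not answer this, because the cost-to-go used in [1] leaves out all future diversity costs.
- Second, how much of the loss is due to the particular index, and how much is unavoidable when the tables are computed without diversity information?

The closest guarantees that we know come from wireless link scheduling. Talak, Karaman, and Modiano [10] proved a factor of four for a policy with quadratic AoI weights under general interference constraints and observed channel states. Kadota, Sinha, and Modiano [11] obtained a factor of two for single-hop policies whose parameters are fitted to the instance. We know of no matching lower bound for tables that are not fitted.

In this paper, we answer both questions for uncapped AoI and independent and identically distributed (IID) rounds. We prove three results.

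- For $N$ identical clients with bounded gradients, no uplink cost, and a budget $M$ such that $N/M\ge3$ is an integer, lookahead with the stationary Lagrangian index has worst-case ratio $\Theta(\sqrt\rho)$ as the diversity weight $\rho$ grows. In this limit it can cost $N/(2M)$ times as much as its own base policy.
- Exact lookahead with the Whittle index costs at most three times the clairvoyant long-run optimum, for all dataset sizes and without knowledge of the channel or gradient distributions. The proof also covers the model of [10], where it gives three in place of four. For the AoI penalty $a^k$, $k\ge1$, the factor is $(k+2)^k$.
- These factors are optimal among stationary, non-decreasing, diversity-agnostic tables shared by identical clients. The lower bound holds as $N\to\infty$ for every participation fraction below $1/2$, even against a causal benchmark.

The Whittle index [12] for functions of AoI was derived by Tripathi and Modiano [13]. Comparison with a stationary randomized policy is a standard method [14], as is bounding AoI through service rates [10], [11]. Our upper bound adds an estimate over whole AoI cycles. Our lower bound builds a grid of clients on which that estimate is asymptotically tight.

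Section II gives the model. Section III treats the Lagrangian index, and Section IV determines the optimal constant. Section V evaluates two examples, and Section VI concludes. The general lower bound is proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $|\mathbf u|$ is the number of ones in a binary vector $\mathbf u$. Sets of clients are identified with their indicator vectors.

## II. System Model and Problem Formulation

### A. System Model

*1) Scheduling Decision:* There are $N$ clients with dataset shares $p_n>0$ that sum to one. Let $\mathbf p=(p_1,\dots,p_N)$ and $w_n=Np_n$. In round $t\ge 1$, the server selects
$$\mathbf u_t\in\mathcal U\triangleq\{\mathbf u\in\{0,1\}^N: 1\le|\mathbf u|\le M\}.$$
The empty set is excluded because its diversity cost is undefined. All results also hold if $|\mathbf u|=M$ is required.

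*2) AoI:* Initially $a_1^n=1$. We have $a_{t+1}^n=1$ if $u_t^n=1$, and $a_{t+1}^n=a_t^n+1$ otherwise. We impose no cap. In the experiments of [1], the cap is chosen so that it is never exceeded.

Over a finite horizon, the AoI of a client splits into *cycles* $1,2,\dots,X$. Every cycle except possibly the last ends with an upload. In particular,
$$\sum_{t=1}^T u_t^na_t^n\le T.\tag{1}$$

*3) Uplink and Diversity Cost:* Before deciding, the server observes $\omega_t=(\mathbf y_t,\mathbf G_t)$. Here $y_t^n\ge0$ is the upload time of client $n$, and the columns of $\mathbf G_t$ are the representative gradients. For weights $\xi\ge 0$ and $\rho>0$, let
$$D(\omega_t,\mathbf u)\triangleq\xi\sum_{n=1}^N y_t^nu^n+\rho\left\|\mathbf G_t\left(\mathbf p-\frac{\mathbf u}{|\mathbf u|}\right)\right\|.\tag{2}$$
Following the transition model of [1, Sec. II-B], we take the $\omega_t$ to be IID. A constant matrix is a special case. We assume that $D(\omega_t,\mathbf u)$ has finite mean for each $\mathbf u$.

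### B. Problem Formulation

*1) Objective and Benchmarks:* For a real $k\ge1$, define
$$J_T(\pi)\triangleq\frac1T\sum_{t=1}^T\mathbb E\Big[\sum_{n=1}^N w_n(a_t^n)^k+D(\omega_t,\mathbf u_t)\Big]$$
and $J(\pi)\triangleq\limsup_T J_T(\pi)$. The cost in [1, eq. (17)] is the case $k=1$.

Let $J^{\rm on}$ be the infimum of $J(\pi)$ over causal policies, which may know the law of $\omega_t$. Let $J_T^{\rm off}$ be the minimum of $J_T$ over clairvoyant schedules, which see $\omega_1,\dots,\omega_T$ in advance, and let $J^{\rm off}\triangleq\liminf_TJ_T^{\rm off}$. Then $N\le J^{\rm off}\le J^{\rm on}<\infty$, where finiteness follows by using round robin.

*2) Policy Class:* We study the following form of the two-stage design.

**Definition 1** (Index Lookahead). Given tables $\psi_n:\{1,2,\dots\}\to\mathbb R$, the policy $\pi^\psi$ selects
$$\mathbf u_t\in\arg\min_{\mathbf u\in\mathcal U}\Big\{D(\omega_t,\mathbf u)-\sum_{n=1}^Nu^n\psi_n(a_t^n)\Big\},\tag{3}$$
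with any causal rule for ties. A *$\Delta$-approximate* version causally selects an action within $\Delta$ of this minimum. The tables are *diversity-agnostic* if they do not depend on $\rho$ or on the law of $\mathbf G_t$.

For IID channels, the stationary Lagrangian index of [1, Definition 3] has the form $\xi y_t^n-\psi_n(a_t^n)$. Hence the rule [1, eq. (37)] with this index is an instance of (3).

*3) Comparison Inequality:* Both of our upper bounds use the following lemma.

**Lemma 1.** There exist $D^*\ge0$ and $r_1,\dots,r_N\in(0,1]$ such that
$$D^*+\frac1{k+1}\sum_{n}w_nr_n^{-k}\le J^{\rm off},\tag{4}$$
and such that every $\Delta$-approximate index lookahead policy satisfies, in every round $t$,
$$\mathbb E[D(\omega_t,\mathbf u_t)]\le D^*+\Delta+\sum_n\mathbb E\big[(u_t^n-r_n)\psi_n(a_t^n)\big].\tag{5}$$

*Proof:* Take an optimal clairvoyant schedule $(\mathbf u_t^*)$ of horizon $H$. Let $\tau$ be an independent uniform element of $\{1,\dots,H\}$. Set $D_H=\mathbb E[D(\omega_\tau,\mathbf u^*_\tau)]$ and $r_{H,n}=\mathbb E[u_\tau^{*,n}]$.

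A client with $\nu$ uploads has at most $\nu+1$ cycles, and a cycle of length $X$ has penalty at least $X^{k+1}/(k+1)$. By convexity, the total penalty of this client is at least $H^{k+1}(\nu+1)^{-k}/(k+1)$. Jensen's inequality gives
$$D_H+\frac1{k+1}\sum_nw_n\Big(r_{H,n}+\frac1H\Big)^{-k}\le J_H^{\rm off}.\tag{6}$$

Let $\mu(\cdot\mid\omega)$ be the conditional law of $\mathbf u_\tau^*$ given $\omega_\tau=\omega$. The minimum in (3) is at most the average of its objective under $\mu(\cdot\mid\omega_t)$. Moreover, $\omega_t$ has the law of $\omega_\tau$ and is independent of the policy's AoI vector in round $t$. Taking expectations yields (5) with $(D_H,r_{H,n})$ in place of $(D^*,r_n)$.

Now let $H\to\infty$ along a subsequence on which $J_H^{\rm off}\to J^{\rm off}$ and on which $D_H$ and all $r_{H,n}$ converge. By (6), the limiting rates are positive and satisfy (4). Inequality (5) passes to the limit because $a_t^n\le t$. ∎

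## III. Worst-case Loss of the Lagrangian Index

In this section, $k=1$, $\xi=0$, $p_n=1/N$, and $N/M\ge3$ is an integer.

### A. Growth of the Index

Let $\lambda\ge0$ be the optimal multiplier used in the planning stage. It does not depend on $\rho$ or $\mathbf G_t$. The relative value function $V$ of one client is bounded below and satisfies
$$V(a)=a-g+\min\{\lambda,V(a+1)\},\qquad V(1)=0,$$
where $g$ is the optimal average cost of that client's problem.

It follows that $V(a)=a-g+\lambda$ for all large $a$. Backward induction then shows that $V$ is strictly increasing. The Lagrangian table is $\psi^{\rm L}(a)=V(a+1)$. Subtracting the equation at $1$ from the equation at $a+1$ gives
$$\psi^{\rm L}(a)=a+\min\{\lambda,V(a+2)\}-\min\{\lambda,V(2)\}\in[a,\,a+\lambda].\tag{7}$$

Let $\pi^{\rm L}$ be the policy (3) with this table. Its base policy $\pi^{\rm base}$ schedules the $M$ oldest clients. With deterministic tie-breaking that ignores $\rho$ and $\mathbf G_t$, the base policy is a round robin over a fixed partition into $N/M$ groups.

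### B. Worst-case Ratio

**Theorem 1.** Fix $N$ and $M$ as above, and consider the laws of $\mathbf G_t$ under which all columns have norm at most one. As $\rho\to\infty$:

(a) The supremum of $J(\pi^{\rm L})/J^{\rm on}$ over these laws is $\Theta(\sqrt\rho)$.

(b) For one constant matrix, $\liminf_{\rho\to\infty} J(\pi^{\rm L})/J(\pi^{\rm base})\ge N/(2M)$.

The cause is the linear growth in (7). The planning stage expects an overdue client to be served in the next round, so it charges for only one more round of waiting. The deployment stage can then postpone that client repeatedly.

*Proof:* Call the $2M$ clients in two of the base policy's groups *special*. Give them the columns $\mathbf e_j-\mathbf 1/(2M)\in\mathbb R^{2M}$, $j=1,\dots,2M$, where $\mathbf e_j$ is the $j$-th unit vector. Give all other clients zero columns, so that $\mathbf G\mathbf p=\mathbf 0$.

Let $c=\rho/(M\sqrt{2M})$, and assume $c>\max\{\lambda,1\}$. An action with $j\le M$ special clients has
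$$D=\frac{\rho}{|\mathbf u|}\sqrt{j\Big(1-\frac j{2M}\Big)}\ge cj,$$
with equality when $j=M$.

Compare the action of $\pi^{\rm L}$ with a set of $M$ non-special clients that contains all of its non-special members. This set has zero cost, and $\psi^{\rm L}>0$. Therefore, by (3) and (7),
$$\sum_{n\text{ special}}u_t^n(a_t^n+\lambda-c)\ge0 .$$
By (1), the number $\nu$ of special uploads in $T$ rounds is at most $2MT/(c-\lambda)$. The special clients have at most $\nu+2M$ cycles, of total length $2MT$. Their total AoI is thus at least $(2MT)^2/(2(\nu+2M))$. Letting $T\to\infty$, and evaluating the round robin directly, we obtain
$$J(\pi^{\rm L})\ge M(c-\lambda),\qquad J(\pi^{\rm base})=\frac N2\Big(\frac NM+1\Big)+\frac{2M^2c}{N}.\tag{8}$$
This proves (b).

Next, modify the round robin so that the special groups are served in only one of every $m=\lceil\sqrt c\,\rceil$ periods. In the other periods, a non-special group takes their slots. All AoI values are at most $mN/M$, and the average diversity cost is $2M^2c/(mN)$. Hence $J^{\rm on}=O(\sqrt c)$, which gives the lower bound in (a).

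For the upper bound, consider any admissible law and let $K=N+M\lambda$. By (1) and (7), $\sum_{t\le T}\sum_nu_t^n\psi^{\rm L}(a_t^n)\le KT$. Let $\bar D$ and $\bar a_n$ be the expected time averages of $D$ and $a_t^n$ under $\pi^{\rm L}$. Then (5) gives
$$\bar D+\sum_nr_n\bar a_n\le D^*+K.$$
By (4), $r_n\ge1/(2J^{\rm off})$ and $D^*\le J^{\rm off}$. Therefore
$$J(\pi^{\rm L})\le2J^{\rm off}(J^{\rm off}+K).$$
We can also compare (3) with a uniformly random set of $M$ clients, whose cost is at most $2\rho$. The same calculation then gives
$$J(\pi^{\rm L})\le(N/M)(2\rho+K).$$
Use the first bound when $J^{\rm off}\le\sqrt\rho$ and the second otherwise. In both cases $J(\pi^{\rm L})/J^{\rm off}=O(\sqrt\rho)$. ∎

## IV. Optimal Diversity-agnostic Index Solution

We now return to the general model of Section II.

### A. Lookahead with the Whittle Index

Define
$$F(a)\triangleq\sum_{j=1}^aj^k,\qquad W(a)\triangleq a(a+1)^k-F(a).$$
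The function $W$ is the Whittle index of a client with a reliable link and penalty $a^k$ [13]. It is positive and increasing for $a\ge1$, since $W(0)=0$ and $W(a)-W(a-1)=a\big((a+1)^k-a^k\big)$. For $k=1$, it equals $a(a+1)/2$.

**Theorem 2.** Let $k\ge1$, and let $\pi^{\rm W}$ be a $\Delta$-approximate index lookahead policy with $\psi_n=w_nW$. For every IID instance of Section II and every $T\ge1$,
$$J_T(\pi^{\rm W})\le(k+2)^kJ^{\rm off}+\Delta.$$
In particular, exact lookahead satisfies $J(\pi^{\rm W})\le3J^{\rm off}$ when $k=1$.

These tables require no linear program, value iteration, or channel statistics. The per-round problem keeps the form it has in [1], and $\Delta$ accounts for solving it inexactly. The proof uses the following estimates.

**Lemma 2.** For every real $k\ge1$ and integer $X\ge1$,
$$F(X)\le\frac{X(X+1)^k}{k+1},\qquad\sum_{a=1}^XW(a)\ge\frac{kX(X+1)^{k+1}}{(k+1)(k+2)}.$$

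*Proof:* Bernoulli's inequality gives $a(a+1)^k-(a-1)a^k\ge(k+1)a^k$. Summing over $a$ proves the first bound. It follows that $W(a)\ge\frac k{k+1}a(a+1)^k$.

Bernoulli's inequality also gives $\big(\frac a{a+1}\big)^k\ge1-\frac k{a+1}$. Hence
$$a(a+1)^{k+1}-(a-1)a^{k+1}=a(a+1)^k\Big[a+1-(a-1)\Big(\frac a{a+1}\Big)^k\Big]\le(k+2)\,a(a+1)^k .$$
Summing over $a$ proves the second bound. ∎

*Proof of Theorem 2:* Add the AoI penalties to (5) and average over $t$. This gives
$$J_T(\pi^{\rm W})\le D^*+\Delta+\sum_n\frac{w_n}T\,\mathbb E\sum_{t=1}^T\Big[(a_t^n)^k+(u_t^n-r_n)W(a_t^n)\Big].\tag{9}$$
Consider a cycle of client $n$ of length $X$, whether or not it ends with an upload. By Lemma 2, its contribution to the inner sum is at most
$$F(X)+W(X)-r_n\sum_{a=1}^XW(a)\le X\Big[(X+1)^k-\frac{r_nk(X+1)^{k+1}}{(k+1)(k+2)}\Big].$$
As a function of the real variable $X+1\ge0$, the bracket is maximized at $X+1=(k+2)/r_n$. Its maximum value is $(k+2)^kr_n^{-k}/(k+1)$. The cycle lengths sum to $T$, so (9) yields
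$$J_T(\pi^{\rm W})\le D^*+\Delta+\frac{(k+2)^k}{k+1}\sum_nw_nr_n^{-k}.$$
The theorem follows from (4). ∎

**Remark 1.** Lemma 1 and Theorem 2 do not use the form of (2). They hold for any action set in $\{0,1\}^N$ and any IID cost $D\in[0,\infty]$, provided that $J^{\rm off}<\infty$. Let $D=0$ on the link sets that can be delivered under the observed channel state, and let $D=\infty$ elsewhere. This gives the factor three for average AoI in the model of [10].

### B. Matching Lower Bound

**Theorem 3.** Fix $k\ge1$, $z\in(0,1/2)$, and $\delta>0$. For all sufficiently large $N$, the following holds with $M=\lfloor zN\rfloor$, $p_n=1/N$, $\xi=0$, and any $\rho>0$. For every non-decreasing table $\psi$ shared by all clients, there is a law of $\mathbf G_t$, supported on at most two matrices, such that exact lookahead satisfies
$$J(\pi^\psi)\ge\big((k+2)^k-\delta\big)J^{\rm on}$$
under every tie-breaking rule.

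The table may depend on $N$, $M$, and $k$. Only the product $\rho\mathbf G_t$ enters (2), so the columns can be scaled to norm at most one by increasing $\rho$.

The proof is in the Appendix. It first shows that a table with a bounded ratio must grow like $a^{k+1}$. It then arranges the clients in a grid with $P$ rows and $Q\approx(k+2)P$ columns. Cycling through the rows would give period about $P$. Once the policy cycles through the columns, however, every row mixes fresh and stale clients. Each row then scores below the oldest column, and the policy stays in the slower cycle forever.

Theorems 2 and 3 together give the exact limit.

**Corollary 1.** In the setting of Theorem 3,
$$\lim_{N\to\infty}\ \inf_{\psi\text{ non-decreasing}}\ \sup_{\text{law of }\mathbf G_t}\ \frac{J(\pi^\psi)}{J^{\rm on}}=(k+2)^k,$$
and $\psi=W$ attains the limit. The same holds with $J^{\rm off}$ in place of $J^{\rm on}$.

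**Remark 2.** Tables fitted to the law of $\omega_t$ can do better. For $k=1$, take $\psi_n(a)=w_na/r_n$, in the manner of [11]. Then (1), (4), and (5) give $J_T(\pi^\psi)\le D^*+\sum_nw_n/r_n\le2J^{\rm off}$. One fitted number per client is therefore enough to go below three.

## V. Performance Evaluation and Comparison

We evaluate two examples in closed form, with $k=1$.

*1) Lagrangian and Whittle Tables:* Let $N=100$ and $M=10$, with identical clients and $\xi=0$. Then $\lambda=50$ is an optimal multiplier, $g=10.5$, and $\psi^{\rm L}(a)=a+40.5$ for $a\ge9$. At the round-robin period $a=10$, the two tables are close: $\psi^{\rm L}(10)=50.5$ and $W(10)=55$. At $a=50$, their values are $90.5$ and $1275$.

For the instance of Theorem 1 with $c=5000$, the costs are as follows.

| Policy | Long-run cost | Source |
|---|---|---|
| Lookahead with the Lagrangian index | at least 49,500 | (8) |
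| Its base policy | 10,550 | (8) |
| Lookahead with the Whittle index | at most 7,350 | Theorem 2 and the next row |
| Round robin with special groups served every 100 rounds | at most 2,450 | AoI at most 1,450, diversity cost 1,000 |

This instance has a much larger diversity weight than the experiments in [1], and it does not contradict them.

*2) The Slow Cycle:* Take a grid of ten rows and 28 columns whose column AoI values are $1,\dots,28$. Subtract $W(1)$ from the Whittle table, which does not affect comparisons between actions of equal size. Per unit of cell size, the oldest column scores $10\cdot405=4050$, and every row scores $4032$. The policy therefore keeps serving columns, and the grid has mean AoI $14.5$. Serving ten rows and one column in every eleven rounds would give mean AoI at most $6$.

## VI. Conclusion

We determined the worst-case cost of planning without diversity in the two-stage scheduler of [1], for IID rounds and uncapped AoI. The stationary Lagrangian index has an unbounded ratio, whereas the Whittle index has ratio at most three under exact lookahead. For large populations, three is optimal among stationary monotone tables shared by identical clients. These results concern the scheduling cost and make no claim about test accuracy. The lower bound does not cover time-varying tables or deeper lookahead, and the upper bound does not cover gradients that depend on past decisions.

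## Appendix

In this Appendix, we prove Theorem 3. Throughout, $p_n=1/N$, $\xi=0$, and $N>2M$. The common table $\psi$ is non-decreasing, and $\varphi(a)\triangleq\psi(a)-\psi(1)\ge0$.

Choose a *core* of $n_0$ clients and an integer $m_0$ such that
$$m_0\le M-3,\qquad d\triangleq N-M-(n_0-m_0)\ge1.\tag{10}$$
Split the remaining clients into a *permanent set* of size $M-m_0-2$, a *pair*, and a *pool* of size $d$.

A *menu* is a family of $m_0$-element subsets of the core that covers the core and whose affine hull contains no other binary vector. A *menu action* consists of one member of the menu, the permanent set, one client of the pair, and one client of the pool. It has exactly $M$ clients. A *price vector* is a vector $\boldsymbol\ell\ge\mathbf 0$ supported on the core.

We use three lemmas. The first shows that diversity costs can express any priced menu.

**Lemma 3.** For every menu, price vector $\boldsymbol\ell$, and $\Lambda>0$, there is a matrix $\mathbf G$ such that $D=\boldsymbol\ell^{\mathsf T}\mathbf u$ for menu actions and $D\ge\Lambda$ for all other $\mathbf u\in\mathcal U$.

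*Proof:* Let $o$ be a permanent client, and let $o_1,o_2$ be the pair. Define $\mathbf s$ by $\mathbf s^{\mathsf T}\mathbf u=u^{o_1}+u^{o_2}-u^o$, so that $\mathbf s^{\mathsf T}\mathbf 1=1$. Let $\mathbf A\mathbf u=\mathbf 0$ be the following homogeneous system:

1. $\mathbf 1^{\mathsf T}\mathbf u-Mu^o=0$.
2. $u^n-u^o=0$ for each permanent client $n$.
3. The sum of $\mathbf u$ over the pool equals $u^o$.
4. The core coordinates satisfy the equations of the menu's affine hull, with each constant term multiplied by $u^o$.

Let $\mathbf A'=\mathbf A(\mathbf I-\mathbf 1\mathbf s^{\mathsf T})$. A menu action satisfies $\mathbf A\mathbf u=\mathbf 0$ and $\mathbf s^{\mathsf T}\mathbf u=0$, and hence $\mathbf A'\mathbf u=\mathbf 0$.

Conversely, suppose that $\mathbf u\in\mathcal U$ and $\mathbf A'\mathbf u=\mathbf 0$. The first row reads
$$|\mathbf u|-Mu^o=(N-M)\,\mathbf s^{\mathsf T}\mathbf u.$$
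The left side has absolute value at most $M<N-M$, and $\mathbf s^{\mathsf T}\mathbf u$ is an integer. Thus $\mathbf s^{\mathsf T}\mathbf u=0$ and $\mathbf A\mathbf u=\mathbf 0$. Since $\mathbf u\ne\mathbf 0$, the first equation forces $u^o=1$. The other equations, together with $\mathbf s^{\mathsf T}\mathbf u=0$, now show that $\mathbf u$ is a menu action.

Finally, set
$$\mathbf G=\frac1\rho\begin{pmatrix}\Lambda'\mathbf A\\ M\boldsymbol\ell^{\mathsf T}\end{pmatrix}(\mathbf I-\mathbf 1\mathbf s^{\mathsf T}).$$
Then $\mathbf G\mathbf p=\mathbf 0$, so $D=\rho\|\mathbf G\mathbf u\|/|\mathbf u|$. This equals $\boldsymbol\ell^{\mathsf T}\mathbf u$ on menu actions. On each of the finitely many other actions, it is at least $\Lambda$ once $\Lambda'$ is large. ∎

**Lemma 4.** Fix $\psi$ and finitely many priced menus with the same partition of the clients. Suppose that each $\mathbf G_t$ is one of the corresponding matrices of Lemma 3. If $\Lambda$ is large enough, then $\pi^\psi$ always takes a menu action. Its core set $S$ maximizes $\sum_{n\in S}(\varphi(a_t^n)-\ell_n)$ over the current menu.

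*Proof:* Let $\bar c$ bound the cost of all menu actions. We first show that the values $\psi(a_t^n)$ along the trajectory are bounded independently of $\Lambda$. This is immediate if $\psi$ is bounded. Otherwise, choose $a_1$ with
$$\psi(a_1)>M\big(|\psi(1)|+|\psi(N)|\big)+\bar c.$$

Suppose that client $n$ has AoI at least $a_1$ and is then left unscheduled for $N$ consecutive rounds. In each of these rounds, some menu action contains $n$. Comparing with that action in (3), and using $D\ge0$, gives
$$\sum_ju_t^j\psi(a_t^j)\ge\psi(a_1)-M|\psi(1)|-\bar c>M|\psi(N)|.$$
So each of these rounds schedules a client whose AoI exceeds $N$. No client can play this role twice within $N$ consecutive rounds, and there are only $N-1$ clients other than $n$. This is a contradiction. Hence all AoI values are at most $a_1+N$.

The index sums in (3) are therefore bounded, and a large $\Lambda$ excludes every non-menu action. Among menu actions, the choices in the core, the pair, and the pool separate. All core sets have the same size, so $\psi$ may be replaced by $\varphi$. ∎

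From now on, $\Lambda$ is chosen as in Lemma 4. Our comparison policies use only menu actions and serve the pair and the pool cyclically.

**Lemma 5** (Necessary Growth). There is a constant $C=C(z,k)$ such that the following holds for all sufficiently large $N$, with $M=\lfloor zN\rfloor$, and for every non-decreasing $\psi$. Either some constant matrix gives $J(\pi^\psi)\ge(k+2)^kJ^{\rm on}$ under every tie-breaking rule, or
$$a^{k+1}/C-1\le\varphi(a)\le Ca^{k+1}\qquad\text{for all }a\ge1.\tag{11}$$

*Proof:* Let $q=\lceil1/z\rceil$ and $B=\lfloor(N-M-1)/q\rfloor$. The core consists of disjoint blocks $S_0,\dots,S_q$ of size $B$, and these blocks form the menu. For large $N$, condition (10) holds with $d\le q$, and $qB\ge N/3$. Clients in $S_0$ have price zero. The other core clients have price $c\ge1$.

Consider frames of $X=\lceil(q+1)c^{1/(k+1)}\rceil$ rounds. In each frame, serve $S_1,\dots,S_q$ once each, and serve $S_0$ in the remaining rounds. Every AoI is at most $X$, so
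$$J^{\rm on}\le NX^k+Nc/X\le C_1Nc^{k/(k+1)},\qquad C_1\triangleq(q+2)^k+1.\tag{12}$$
Assume that the first alternative of the lemma fails, and fix $a\ge1$.

First take $c=\varphi(a)+1$. A priced block with AoI at most $a$ has a negative score in Lemma 4, whereas $S_0$ has a non-negative score. Priced blocks are thus served only at AoI greater than $a$. Hence
$$J(\pi^\psi)\ge\frac{qBa^k}{k+1}\ge\frac{Na^k}{3(k+1)}.$$
By (12) and our assumption, $a^k\le3(k+1)(k+2)^kC_1c^{k/(k+1)}$. This gives the left inequality in (11).

The right inequality is immediate if $\varphi(a)<2$, since we may take $C\ge2$. Otherwise $a\ge2$, and we take $c=\varphi(a)/2$. After $a-1$ consecutive services of $S_0$, its score is zero and the score of $S_1$ is positive. So every $a$ consecutive rounds contain a priced action, and
$$J(\pi^\psi)\ge\frac{cB}{a}\ge\frac{cN}{3qa}.$$
By (12), $c^{1/(k+1)}\le3q(k+2)^kC_1a$. This gives the right inequality in (11). ∎

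*Proof of Theorem 3:* By Lemma 5, we may assume (11).

*1) Choice of Scale:* Choose a non-integer $\theta\in(k,k+1)$ with $(\theta+1)^k>(k+2)^k-\delta$. For an integer $Q$, let
$$P=\lfloor Q/(\theta+1)\rfloor+2.$$
As $Q\to\infty$, the ratio $Q/P$ tends to the non-integer $\theta+1$. We can therefore fix $Q_0$ such that, for all $Q\ge Q_0$, we have $4/z\le P<Q$, $P$ does not divide $Q$, and
$$\frac{Q^k}{(1+1/P)(P+3)^k+3(k+1)(2^k+1)}\ge(k+2)^k-\delta.\tag{13}$$

Next, fix an integer $L\ge Q_0$ with $(L^{k+1}/C-1)/L^\theta>CQ_0^{k+1-\theta}$. The constants $\theta$, $Q_0$, and $L$ do not depend on $N$ or $\psi$.

Let $Q$ maximize $\varphi(a)/a^\theta$ over $1\le a\le L$. By (11), $Q>Q_0$ and $\varphi(Q)>0$. By maximality,
$$\varphi(a)\le(a/Q)^\theta\varphi(Q),\qquad1\le a\le Q.\tag{14}$$

*2) The Instance:* Let $B=\lfloor(N-M-1)/(P(Q-1))\rfloor$. The core consists of a $P\times Q$ grid with $B$ clients in each cell, together with a set $E$ of $(Q-P)B$ further clients. A *row set* is one row of the grid. A *column set* is one column together with $E$. Both have size $m_0=QB$.

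Here $n_0-m_0=P(Q-1)B$, so $1\le d\le L^2$. For $N$ large in terms of $L$, $z$, and $k$, we have
$$B\ge1,\qquad QB\le2N/P\le M-3,\qquad PQB\ge N/3,\qquad d^{k+1}\le N.$$
In particular, (10) holds.

The column sets form a menu, because the columns are disjoint. We check that the row sets and column sets together also form a menu. Consider a binary affine combination, with coefficients $\alpha_i$ on the row sets and $\beta_j$ on the column sets. Its value is $\alpha_i+\beta_j$ on cell $(i,j)$, and it is $b=\sum_j\beta_j\in\{0,1\}$ on $E$.

If neither $(\alpha_i)$ nor $(\beta_j)$ were constant, the cells would take at least three values. So the grid part is a union of rows or a union of columns. Its density in the grid is $(1-b)/P+b/Q$.

- If $b=0$, the density is $1/P$. This is not a multiple of $1/Q$, so the vector is a row set.
- If $b=1$, the density is $1/Q<1/P$, so the vector is a column set.

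Give both menus zero prices. Independently in each round, let $\mathbf G_t$ represent the column-only menu with probability $\eta>0$, and the full menu otherwise. We choose $\eta$ in step 4.

*3) Cost of the Index Policy:* Call a state a *staircase* if all clients of $E$ have AoI one, the clients of each column share one AoI, and the column AoI values are a permutation of $1,\dots,Q$.

In a staircase, the column set of AoI $Q$ scores $PB\varphi(Q)$. By (14), every other column set scores strictly less. Every row set scores
$$B\sum_{a=1}^Q\varphi(a)\le B\varphi(Q)\Big(\frac Q{\theta+1}+1\Big)<PB\varphi(Q).$$
Under either menu, the policy therefore serves the oldest column, and the next state is again a staircase.

With probability one, there is eventually a run of $2Q-1$ column-only rounds. Consider any of the last $Q$ rounds of this run. A column served in the preceding $Q-1$ rounds has AoI at most $Q-1$. At least one column was not served in those rounds, and all clients of such a column have AoI at least $Q$.

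The table is non-decreasing, $\varphi(Q-1)<\varphi(Q)$ by (14), and $E$ contributes equally to all column sets. So the policy selects a column that was not served in the preceding $Q-1$ rounds. The last $Q$ selections of the run are therefore distinct, and they produce a staircase.

From then on, every grid client has period $Q$. By Fatou's lemma,
$$J(\pi^\psi)\ge PQB\,\frac{F(Q)}{Q}\ge PQB\,\frac{Q^k}{k+1}.\tag{15}$$

*4) A Causal Comparison Policy:* Use frames of $P+1$ rounds. In slot $i\le P$, serve row set $i$ if it is available, and a column set otherwise. In the last slot, serve a column set.

Each core client has a designated slot in every frame, and this slot succeeds independently across frames with probability at least $1-\eta$. Additional services can only lower its AoI. Let $Y\ge1$ be geometric with success probability $1-\eta$. By the renewal-reward theorem, the long-run penalty of the client is at most
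$$\frac{\mathbb E[F((P+1)Y)]}{(P+1)\,\mathbb E[Y]}.$$
As $\eta\to0$, this tends to $F(P+1)/(P+1)$, which is at most $(P+2)^k/(k+1)$ by Lemma 2. Fix $\eta>0$ so small that the expression is at most $(P+3)^k/(k+1)$.

The core has at most $PQB(1+1/P)$ clients. The other clients contribute at most $2^kN+d^{k+1}\le3(2^k+1)PQB$, and the diversity cost is zero. Hence
$$J^{\rm on}\le PQB\left[\Big(1+\frac1P\Big)\frac{(P+3)^k}{k+1}+3(2^k+1)\right].\tag{16}$$
Dividing (15) by (16) and applying (13) completes the proof. ∎
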